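\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rec}{rec}

\begin{document}
\title{\textbf{Fixed Points and Boundedness of Dynamic String-Averaging Projections for Inconsistent Problems in Euclidean Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we determine which conditions on the individual sets guarantee fixed points and bounded iterates for the General Dynamic String-Averaging (GDSA) method in the inconsistent case. The input operators are projections, relaxed with parameters in $(0,2)$, onto finitely many closed convex sets in a Euclidean space. If no set has an asymptote, then every string-averaging operator has a fixed point. If the sets are ``boundedly liftable'', that is, bounded subsets of their linear images come from bounded subsets, then one compact convex set is invariant under all these operators. The iterates then stay bounded for arbitrary strings and weights, even under bounded, nonsummable errors in the positions of the sets. This takes Meshulam's boundedness theorem of 1996 beyond polyhedra, in particular to all convex polynomial constraints. Neither class can be enlarged by a single set. Without such conditions, the existence of fixed points can depend arbitrarily on the method. For $m\ge3$, any collection of periodic orders (up to shifts) is the exact collection admitting cycles for some $m$ sets in $\R^3$, and any $F_\sigma$ set of positive weights is the exact set for which the simultaneous method converges for some $m$ sets in $\R^{m+1}$. We end with an application to the Superiorization Methodology.
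\end{abstract}

\section{Introduction}

String-averaging projection methods originate with Censor, Elfving and Herman \cite{CEH}. Censor and Zaslavski \cite{CZ13,CZ15} let the strings and weights vary and studied convergence and superiorization when the sets intersect. The General Dynamic String-Averaging (GDSA) method of Barshad and Censor \cite{BC25} addresses the inconsistent case. Their convergence theorem, like the later work \cite{BC26}, assumes that the \emph{output} operators of the string-averaging procedure have a common fixed point. They point out that assumptions on the \emph{input} operators would be preferable.

Two questions arise. First, which sets guarantee that an output operator has a fixed point at all? Second, different output operators usually have no common fixed point, as two singletons with two choices of weights already show. A dynamic method therefore cannot be expected to converge. Which sets guarantee that its iterates at least remain bounded?

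Several sufficient conditions are known. Cyclic projections have a limit cycle if one set is bounded \cite{GPR} or if all sets are polyhedral, see \cite{BBL}. String-averaging was treated under a boundedness assumption in \cite{CT}. For the simultaneous method the first question is one of attainment of a minimum, to which the Frank--Wolfe type theorems of \cite{BK,MNS} apply. Examples in \cite{DP,BCC} show that the answer can differ between sequential and simultaneous methods. As for the second question, arbitrary products of projections have bounded orbits for finitely many hyperplanes (Aharoni, Duchet and Wajnryb \cite{ADW}), affine subspaces of $\R^n$ (Meshulam \cite{Mes}), and polyhedra (Bauschke and Tung \cite{BT1}). Affine subspaces of a Hilbert space were handled under a regularity condition in \cite{BT2}, and Reem and Censor \cite{RC} extended that result to perturbations and dynamic string-averaging. All these theorems on arbitrary products depend on the affine or polyhedral structure of the sets.

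We answer both questions for relaxed projections, with parameters in $(0,2)$, in finite dimensions.
\begin{itemize}
\item Every string-averaging operator has a fixed point if the sets have no asymptotes (Theorem \ref{main}(i)).
\item All dynamic string-averaging sequences are bounded, uniformly in the strings and weights, if the sets are \emph{boundedly liftable} (Definition \ref{def:classes} and Theorem \ref{main}(iii)). This class contains the compact convex sets and the solution sets of finite systems of convex polynomial inequalities. It is closed under intersections, sums, affine images and affine preimages.
\item Each condition is necessary, in the sense that any set which violates it destroys the conclusion when combined with suitable affine subspaces (Theorem \ref{converse}).
\item For general convex sets, convergence can depend on the weights and on the order in an essentially arbitrary way (Theorems \ref{weights} and \ref{orders}). For instance, there are three sets in $\R^3$ for which a sequence of projections, using each set infinitely often and none twice in a row, is bounded exactly when its order is eventually periodic.
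\end{itemize}

Our main tool is a localization principle which holds for arbitrary closed convex sets (Theorem \ref{local}). It says that an invariant compact convex set exists if and only if one exists for every subfamily with a common recession direction. Such a subfamily can be analyzed in a space of lower dimension. Factoring out a recession direction is a familiar device in attainment theorems, see \cite{BK,MNS}. The new step is to assemble the subfamilies, which we do by a maximum principle at infinity.

Section \ref{sec2} collects background material, and Section \ref{sec3} studies the two classes of sets. Section \ref{sec4} contains the localization principle, the main theorem and its converse. The dependence on weights and orders is the subject of Section \ref{sec5}. Superiorization is discussed in Section \ref{sec6}, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

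Unless stated otherwise, $\HH$ is a Euclidean space, that is, a finite-dimensional real Hilbert space. Our notation is the following.
\begin{itemize}
\item $B[x,r]$ is the closed ball with center $x$ and radius $r$, and $d(x,C)$ is the distance from $x$ to a set $C$.
\item $\Fix T$ is the fixed point set of an operator $T$, and $T_\lambda:=Id+\lambda(T-Id)$ is its $\lambda$-relaxation.
\item For a nonempty, closed and convex set $C$, $P_C$ is the metric projection onto $C$ and $\rec C:=\{y\mid C+y\subset C\}$ is the recession cone of $C$. This cone is closed and convex.
\end{itemize}
We use the basic properties of recession cones from \cite[Section 8]{Roc}.

\begin{defn}
For $\sigma>0$, an operator $T:\HH\to\HH$ is \emph{$\sigma$-firmly nonexpansive} ($\sigma$-FNE) if, for all $x,y\in\HH$,
\[
\|T(x)-T(y)\|^2\le\|x-y\|^2-\sigma\|(x-T(x))-(y-T(y))\|^2 .
\]
\end{defn}

\begin{thm}\label{standard}
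The following statements hold.
\begin{enumerate}
\item Metric projections are $1$-FNE. If $T$ is $\sigma$-FNE and $0<\lambda<1+\sigma$, then $T_\lambda$ is $(1+\sigma-\lambda)\lambda^{-1}$-FNE.
\item Given $q$ operators which are $\sigma$-FNE, their convex combinations with positive weights are $\sigma$-FNE and their composition is $\sigma q^{-1}$-FNE. If the $q$ operators have a common fixed point, then the fixed points of each such combination or composition are exactly their common fixed points.
\item If $T$ is $\sigma$-FNE, $\Fix T\ne\emptyset$ and $\sum_k\|y^{k+1}-T(y^k)\|<\infty$, then $\{y^k\}$ converges to a point of $\Fix T$.
\end{enumerate}
\end{thm}
\begin{proof}
See \cite[Sections 2.1 and 2.2]{Ceg} for (i) and (ii), and \cite[Section 5]{Com} for (iii).
\end{proof}

For a closed convex cone $Q$, Moreau's decomposition gives
\begin{equation}\label{cone}
\|P_Q(x)\|=\max_{y\in Q,\ \|y\|\le1}\langle x,y\rangle,\qquad \|P_Q(x)\|^2=\|x\|^2-d(x,Q)^2 .
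\end{equation}

\begin{lem}\label{proj}
Let $C\subset\HH$ be nonempty, closed and convex. Let $L$ be a linear subspace, let $\pi:=P_{L^\perp}$, and let $\widehat C$ be the closure of $\pi(C)$.
\begin{enumerate}
\item $\langle P_C(x)-x,y\rangle\ge0$ for all $x\in\HH$ and $y\in\rec C$.
\item If $R_j\to\infty$, $x^j\to x$ and $\{e^j\}$ is bounded, then $R_j^{-1}P_{C+e^j}(R_jx^j)\to P_{\rec C}(x)$.
\item If $P_C(x)-x\in L^\perp$, then $P_{\widehat C}(\pi x)=\pi P_C(x)$.
\item If $x\in L^\perp$, $b\in L$ and $P_{\widehat C}(x)+b\in C$, then $P_C(x+b)=P_{\widehat C}(x)+b$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), insert the point $P_C(x)+y\in C$ into the variational inequality of the projection.

For (ii), fix $c\in C$. As $R\uparrow\infty$, the sets $R^{-1}(C-c)$ decrease to $\rec C$, so the projections onto them converge pointwise to $P_{\rec C}$. The vector in (ii) is the projection of $x^j$ onto the translate of $R_j^{-1}(C-c)$ by $R_j^{-1}(c+e^j)\to0$. The claim follows by nonexpansiveness.

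Finally, for $w\in L^\perp$ and $c,p\in C$ we have $\langle w,c-p\rangle=\langle w,\pi c-\pi p\rangle$. Thus $w$ is normal to $C$ at $p$ if and only if it is normal to $\widehat C$ at $\pi p$. This gives (iii) and (iv).
\end{proof}

\section{Sets without asymptotes and boundedly liftable sets}\label{sec3}

We now describe the conditions which will be imposed on the input sets.

\begin{defn}\label{def:classes}
Let $C\subset\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item An \emph{asymptote} of $C$ is an affine subspace which is disjoint from $C$ and at distance zero from it.
\item A linear map $A$ from $\HH$ to a Euclidean space \emph{lifts boundedly on $C$} if every bounded subset of $A(C)$ is the image of a bounded subset of $C$. The set $C$ is \emph{boundedly liftable} if every such map lifts boundedly on $C$.
\end{enumerate}
\end{defn}

A linear map with kernel $L$ is $\pi=P_{L^\perp}$ followed by an injective linear map, so in (ii) it suffices to consider orthogonal projections. For $y\in L^\perp$, the affine subspace $y+L$ is an asymptote exactly when $y\in\overline{\pi(C)}\setminus\pi(C)$. Hence $C$ has no asymptotes if and only if all its linear images are closed, an observation due to Klee \cite{Kle}. It follows that boundedly liftable sets have no asymptotes and that both classes are closed under linear images. The property in (ii) is a version of the topological notion of a compact-covering map.

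\begin{lem}\label{criterion}
Let $C$ be nonempty, closed and convex. Suppose that, for every unit vector $u\in\rec C$, the projection $\pi_u$ onto $u^\perp$ lifts boundedly on $C$ and $\pi_u(C)$ is boundedly liftable. Then $C$ is boundedly liftable.
\end{lem}
\begin{proof}
Let $A$ be linear. If $\ker A\cap\rec C=\{0\}$, then $C\cap A^{-1}(B[0,r])$ is bounded for every $r$. Otherwise $A=A\pi_u$ for a unit vector $u\in\rec C$, and we lift first to $\pi_u(C)$ and then to $C$.
\end{proof}

\begin{prop}\label{class}
The class of boundedly liftable sets
\begin{enumerate}
\item contains the nonempty compact convex sets, the affine subspaces, and the nonempty sets $\{x\mid f(x)\le0\}$ with $f$ a convex polynomial;
\item is closed under finite intersections, products and sums, and under affine images and preimages, whenever the result is nonempty.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Compact sets are trivial, and on an affine subspace a linear map has an affine right inverse. For $C=\{x\mid f(x)\le0\}$ we use Lemma \ref{criterion} and induction on $\dim\HH$. Let $u\in\rec C$ be a unit vector. For every $x$, the function $t\mapsto f(x+tu)$ is a nonincreasing convex polynomial, so it is affine. Its slope is the value at $u$ of the recession function of $f$, which does not depend on $x$ \cite[Theorems 8.5--8.7]{Roc}. If the slope is zero, then $\pi_u(C)=C\cap u^\perp$, so $\pi_u$ lifts boundedly and the induction hypothesis applies to $\pi_u(C)$. If the slope is negative, then every bounded $Y\subset u^\perp$ satisfies $Y+tu\subset C$ for large $t$. Thus $\pi_u$ lifts boundedly and $\pi_u(C)=u^\perp$.

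(ii) Affine images are immediate. For an intersection $C\cap C'$ we use the same induction. Let $u\in\rec(C\cap C')=\rec C\cap\rec C'$ be a unit vector. If $Y\subset\pi_u(C)\cap\pi_u(C')$ is bounded, then bounded lifting on $C$ and on $C'$ gives $Y+tu\subset C\cap C'$ for large $t$. Hence $\pi_u$ lifts boundedly on $C\cap C'$, and $\pi_u(C\cap C')=\pi_u(C)\cap\pi_u(C')$ is boundedly liftable by induction.

Next consider a cylinder $C\times\R^l$ and a map $A(x,y)=A_1x+A_2y$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $A_2$. For $w$ in a bounded subset of $A(C\times\R^l)$, we can choose $x$ in a bounded subset of $C$ with $\Pi A_1x=\Pi w$, and then $y$ in a bounded set with $A_2y=w-A_1x$. So cylinders belong to the class. Products are intersections of cylinders, and sums are linear images of products. The preimage of $C$ under an affine map is a projection of the intersection of its graph with a cylinder over $C$.
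\end{proof}

\begin{example}
Polyhedra are boundedly liftable. So are the nonempty sets $\{x\mid\|Ax-b\|\le c\}$, for any norm, which include total variation constraints. The same holds for the one-sided constraints $\{x\mid\|(Ax-b)_+\|_2\le c\}$, since they are affine preimages of the sum of a ball and an orthant. In general these sets are neither bounded nor polyhedral.
\end{example}

The next construction separates the two classes and is used again in Section \ref{sec5}. We call the last coordinate of a point of $\R^N\times\R$ its \emph{height}, and $\pi$ denotes the projection onto $\R^N$.

\begin{lem}\label{tower}
Let $D\subset\R^N$ be a closed ball, and let $E_1\subset E_2\subset\cdots$ be closed, possibly empty, subsets of its boundary $\partial D$. There is a closed convex set $G\subset D\times[1,\infty)$ such that $(0,1)\in\rec G$, $\overline{\pi(G)}=D$ and, for $p\in\partial D$ and $h\ge1$,
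\[
(p,h)\in G\iff p\in E_{\lfloor h\rfloor}.
\]
\end{lem}
\begin{proof}
We may assume that $D=B[0,1]$. Put $F_s:=E_s\cup B[0,1-s^{-1}]$, and let $G$ be the closed convex hull of $G_0:=\bigcup_{s\ge1}F_s\times[s,\infty)$. Only the implication from left to right needs proof. Let $s:=\lfloor h\rfloor$ and suppose that $p\notin E_s$. By compactness, $1-\langle p,x\rangle\ge c>0$ on $F_s$. The inequality
\[
h'+(s+1)c^{-1}\left(1-\langle p,x\rangle\right)\ge s+1
\]
holds for all $(x,h')\in G_0$, and hence on $G$. It fails at $(p,h)$.
\end{proof}

\begin{example}
Let $D$ be the unit disc and $E_s:=\{(\cos\theta,\sin\theta)\mid0\le\theta\le2\pi-s^{-1}\}$. Then $G$ projects onto all of $D$, but no bounded subset of $G$ does. So $G$ is not boundedly liftable. On the other hand, $\rec G$ is the vertical ray. If a linear map annihilates this ray, then its image of $G$ is compact. Otherwise the image is closed by \cite[Theorem 9.1]{Roc}. Thus $G$ has no asymptotes.
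\end{example}

\section{Fixed points and boundedness of the GDSA method}\label{sec4}

\subsection{The setting and initial tools}

Let $C_1,\dots,C_m\subset\HH$ be nonempty, closed and convex. They need not intersect. The input operators are $U_i:=(P_{C_i})_{\alpha_i}$, where $\alpha_i\in(0,2)$. A \emph{string} is a finite sequence $t=(t(1),\dots,t(q))$ of indices, and $V[t]:=U_{t(q)}\cdots U_{t(1)}$. For a finite set $\Omega$ of strings with positive weights $\omega(t)$ summing to one, the output operator is $T_{(\Omega,\omega)}:=\sum_{t\in\Omega}\omega(t)V[t]$.

\begin{alg}[The GDSA algorithm with relaxed projections]\label{gdsa}
Given $x^0\in\HH$, put
\[
x^{k+1}:=T_k(x^k),\qquad T_k:=Id+\lambda_k\left(T_{(\Omega_k,\omega_k)}-Id\right),
\]
where the parameters satisfy one of the following conditions.
\begin{itemize}
\item[\textup{(R1)}] $\lambda_k\in(0,1]$ for all $k$.
\item[\textup{(R2)}] All strings have length at most $M$, and $\lambda_k\in(0,1+\rho-\varepsilon]$ for all $k$, where $\varepsilon\in(0,1]$ and $\rho:=\min\{M^{-1}\min_i(2-\alpha_i)\alpha_i^{-1},1\}$.
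\end{itemize}
\end{alg}

Condition (R2) covers the relaxation range of \cite[Algorithm 4.5]{BC25}. We impose no admissibility condition and no lower bound on the weights. Under (R1) the lengths of the strings may be unbounded. It is convenient to work with general formulas, as in modular string-averaging \cite{RZ}.

\begin{defn}
A \emph{scheme} is a finite formula built from symbols $P_1,\dots,P_m$ by compositions, convex combinations with positive weights, and relaxations with positive parameters. We require that, for some $\sigma>0$, each subformula is $\sigma$-FNE whenever arbitrary metric projections of a Euclidean space are substituted for the occurrences of the symbols.

For $\delta\ge0$, a \emph{$\delta$-instance} of a scheme is an operator $W$ obtained by replacing each occurrence of $P_i$ by $P_{C_i+e}$, where $\|e\|\le\delta$ and the shift $e$ may depend on the occurrence. If this occurrence receives the argument $y$ during the evaluation of $W(x)$, we call $P_{C_i+e}(y)-y$ a \emph{step} and $P_{C_i+e}(y)-e\in C_i$ a \emph{contact point} of $W$ at $x$.
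\end{defn}

By Theorem \ref{standard}, the formulas for $U_i$, $T_{(\Omega,\omega)}$, $T_k$ and finite products of the $T_k$ are schemes. For a fixed scheme and a fixed $\delta$, the contact points stay bounded when $x$ does, because they depend continuously on $x$ and on the shifts.

\begin{defn}
A \emph{trap} for a family $\WW$ of operators is a nonempty compact convex set $K$ such that $W(K)\subset K$ for every $W\in\WW$.
\end{defn}

A trap is invariant under all compositions and convex combinations of $Id$ and members of $\WW$. By Brouwer's theorem, it contains a fixed point of every continuous operator which maps it into itself. If $W$ is nonexpansive and $W(K)\subset K$, then comparing $W(x)$ with $W(P_K(x))$ gives
\begin{equation}\label{dist}
d(W(x),K)\le d(x,K)\quad\text{for all }x\in\HH .
\end{equation}

\begin{lem}\label{scheme}
Consider a scheme whose symbols have the index set $J$. Let $W^\infty$ be the operator obtained by substituting $P_{\rec C_i}$ for $P_i$.
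\begin{enumerate}
\item For each $\delta$-instance $W$, the vector $W(x)-x$ is a linear combination, with positive coefficients, of all the steps of $W$ at $x$. In particular, $\langle W(x)-x,y\rangle\ge0$ for all $y\in\bigcap_{i\in J}\rec C_i$.
\item If $W_j$ are $\delta$-instances, $R_j\to\infty$ and $x^j\to x$, then $R_j^{-1}W_j(R_jx^j)\to W^\infty(x)$.
\item If $\|x\|\le1$ and $u:=W^\infty(x)$ is a unit vector, then $x=u\in\bigcap_{i\in J}\rec C_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Statements (i) and (ii) follow by induction over the formula from Lemma \ref{proj}(i) and (ii). All recession cones contain $0$, so Theorem \ref{standard}(ii) gives $\Fix W^\infty=\bigcap_{i\in J}\rec C_i$. Since $W^\infty$ is $\sigma$-FNE and fixes $0$, we have $1\le\|x\|^2-\sigma\|x-u\|^2$ in (iii). Hence $x=u\in\Fix W^\infty$.
\end{proof}

For the next two results, $\WW$ is the family of all $\delta$-instances of finitely many schemes. The first result reduces the dimension when the sets have a common recession direction.

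\begin{lem}\label{reduce}
Let $Q$ be a closed convex cone contained in $\rec C_i$ for every index $i$ occurring in the schemes. Put $L:=\operatorname{span}Q$, $\pi:=P_{L^\perp}$ and $\widehat C_i:=\overline{\pi(C_i)}$. Let $\widehat\WW$ consist of the $\delta$-instances of the same schemes in the space $L^\perp$, for the sets $\widehat C_i$. Say that a trap $\widehat K$ for $\widehat\WW$ \emph{lifts} if there is an $R$ such that all contact points in $\widehat C_i$, of members of $\widehat\WW$ at points of $\widehat K$, lie in $\pi(C_i\cap B[0,R])$.
\begin{enumerate}
\item Every trap for $\WW$ contains a trap $K\subset b+L^\perp$, with $b\in L$, such that $\pi(K)$ is a trap for $\widehat\WW$ which lifts.
\item If a trap $\widehat K$ for $\widehat\WW$ lifts, then $\widehat K+b$ is a trap for $\WW$ for some $b\in L$.
\end{enumerate}
\end{lem}
\begin{proof}
Replacing each shift $e$ by $\pi e$ assigns to an instance $W\in\WW$ an instance $\widehat W\in\widehat\WW$, and every member of $\widehat\WW$ arises in this way. Fix a point $a$ in the relative interior of $Q$.

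(i) Let $K_0$ be a trap, let $z$ maximize $\langle\cdot,a\rangle$ over $K_0$, and put $K:=K_0\cap(z+L^\perp)$. For $x\in K$ and $W\in\WW$, maximality gives $\langle W(x)-x,a\rangle\le0$. By Lemma \ref{proj}(i), for each step $w$ of $W$ at $x$ the functional $\langle w,\cdot\rangle$ is nonnegative on $Q$. By Lemma \ref{scheme}(i) it must therefore vanish at $a$, and hence on $L$. So all steps lie in $L^\perp$, and $W(x)\in K$.

Lemma \ref{proj}(iii) and induction over the formula now show that $\widehat W(\pi x)=\pi W(x)$, and that the contact points of $\widehat W$ at $\pi x$ are the images under $\pi$ of those of $W$ at $x$. The latter are bounded uniformly in $x\in K$ and $W\in\WW$.

(ii) Take for $b$ a multiple of $a$ so large that $b-l\in Q$ for all $l\in L$ with $\|l\|\le R+\delta$. Let $W\in\WW$ and $x\in\widehat K$. Let $p\in\widehat C_i$ be the contact point of $\widehat W$ at $x$ belonging to an occurrence whose shift in $W$ is $e$. There is an $l\in L$ with $\|l\|\le R$ and $p+l\in C_i$. The output of this occurrence in $\widehat W$ is $p+\pi e$, and
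\[
p+\pi e+b=(p+l)+\left(b-l-P_L(e)\right)+e\in C_i+e .
\]
Lemma \ref{proj}(iv) and induction over the formula yield $W(x+b)=\widehat W(x)+b\in\widehat K+b$.
\end{proof}

Both parts of Lemma \ref{reduce} take singletons to singletons. For a single operator, the lemma therefore also describes when fixed points exist.

\subsection{The localization principle and the main result}

For $x\in\HH$, put $I(x):=\{i\mid x\in\rec C_i\}$. For a unit vector $u$, let $\WW_u\subset\WW$ consist of the $\delta$-instances of those schemes whose indices all lie in $I(u)$. This family may be empty, in which case every singleton is a trap for it.

\begin{thm}\label{local}
Let $C_1,\dots,C_m$ be arbitrary nonempty, closed and convex subsets of the Euclidean space $\HH$. Then $\WW$ has a trap if and only if $\WW_u$ has a trap for every unit vector $u$.
\end{thm}
\begin{proof}
Necessity is clear, so suppose that each $\WW_u$ has a trap. By a \emph{derivation} we mean a finite sequence which starts with $0$ and in which every later term is either the midpoint of two earlier terms or the image of an earlier term under a member of $\WW$. Let $Z$ be the set of all terms of all derivations. Its closure is convex and invariant under $\WW$, so it suffices to show that $Z$ is bounded. Assume that it is not.

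\emph{Step 1: choice of a direction.} There are derivations $Z_j$ with $R_j:=\max_{z\in Z_j}\|z\|\to\infty$. Passing to a subsequence, we may assume that the sets $R_j^{-1}Z_j$ converge in the Hausdorff metric to a compact set $X\subset B[0,1]$. This set contains a unit vector. Among the unit vectors in $X$, choose $u$ for which $I(u)$ has the fewest elements. Put
\[
Q:=\bigcap_{i\in I(u)}\rec C_i,\qquad L:=\operatorname{span}Q,
\]
where $Q=\HH$ if $I(u)=\emptyset$. Note that $u\in Q$. Recession cones are closed, so there is a ball $N:=B[u,r]$, with $0<r<1$, on which $I(x)\subset I(u)$. By the choice of $u$,
\begin{equation}\label{inQ}
x\in X\cap N\ \text{ and }\ \|x\|=1\quad\Longrightarrow\quad I(x)=I(u)\quad\Longrightarrow\quad x\in Q .
\end{equation}

\emph{Step 2: a convex function which $\WW_u$ does not increase.} By Lemma \ref{reduce}(i), $\WW_u$ has a trap $K\subset b+L^\perp$ with $b\in L$. Define
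\[
\Phi_j(x):=d(x,K)^2-\|P_Q(x-R_ju)\|^2 .
\]
Write $x=x'+x''$ with $x'\in L$ and $x''\in L^\perp$. Since $P_Q(x-R_ju)=P_Q(x'-R_ju)$, the second identity in \eqref{cone} gives
\[
\Phi_j(x)=d(x'',K-b)^2+d(x'-R_ju,Q)^2+\left(\|x'-b\|^2-\|x'-R_ju\|^2\right).
\]
The expression in parentheses is affine, so $\Phi_j$ is convex.

Let $W\in\WW_u$. Lemma \ref{scheme}(i) and the first identity in \eqref{cone} show that $\|P_Q(W(x)-R_ju)\|\ge\|P_Q(x-R_ju)\|$. Together with \eqref{dist}, this gives
\begin{equation}\label{mono}
\Phi_j(W(x))\le\Phi_j(x)\quad\text{for all }x\in\HH\text{ and }W\in\WW_u .
\end{equation}

\emph{Step 3: a strict local maximum.} Since $K$ is bounded, $R_j^{-2}\Phi_j(R_jx)$ converges uniformly on $B[0,1]$ to
\[
\Phi(x):=\|x\|^2-\|P_Q(x-u)\|^2 .
\]
We have $\Phi(u)=1$, and $\Phi(x)<1$ for every other $x\in X\cap N$. This is clear if $\|x\|<1$. If $\|x\|=1$, then \eqref{inQ} and \eqref{cone} give $\|P_Q(x-u)\|\ge\langle x-u,x\rangle>0$.

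For large $j$ the set $Z_j\cap R_jN$ is nonempty. Let $z^j$ be the \emph{earliest} term of $Z_j$ which lies in $R_jN$ and maximizes $\Phi_j$ over $Z_j\cap R_jN$. Because $u\in X$, we have $\liminf_jR_j^{-2}\Phi_j(z^j)\ge1$. Every cluster point of $\{R_j^{-1}z^j\}$ thus lies in $X\cap N$ and has $\Phi\ge1$. Consequently, $R_j^{-1}z^j\to u$.

\emph{Step 4: the predecessors of $z^j$.} Since $0\notin N$, the term $z^j$ is not the initial one. After passing to a subsequence, one of two cases holds for all $j$.

In the first case, $z^j$ is the midpoint of earlier terms $v^j$ and $w^j$. The vectors $R_j^{-1}v^j$ and $R_j^{-1}w^j$ lie in the unit ball, and their midpoints tend to the unit vector $u$. Hence both tend to $u$, and $v^j,w^j\in R_jN$ for large $j$. By the choice of $z^j$, both $\Phi_j(v^j)$ and $\Phi_j(w^j)$ are strictly less than $\Phi_j(z^j)$. This contradicts the convexity of $\Phi_j$.

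In the second case, $z^j=W_j(v^j)$, where $v^j$ is an earlier term, the $W_j$ are instances of one scheme, and $R_j^{-1}v^j$ converges to some $x\in B[0,1]$. By Lemma \ref{scheme}(ii), $W^\infty(x)=u$. By Lemma \ref{scheme}(iii), $x=u$ and $W_j\in\WW_u$. Thus, for large $j$, we have $v^j\in R_jN$ and so $\Phi_j(v^j)<\Phi_j(z^j)$. This contradicts \eqref{mono}.

Hence $Z$ is bounded, and its closure is a trap for $\WW$.
\end{proof}

Theorem \ref{local} and Lemma \ref{reduce} give, for any particular family of sets, a necessary and sufficient condition for a trap in terms of problems of lower dimension. For the classes of Section \ref{sec3} the required liftings are automatic, and we obtain our main result.

\begin{thm}\label{main}
Let $C_1,\dots,C_m$ be nonempty, closed and convex subsets of the Euclidean space $\HH$.
\begin{enumerate}
\item If no $C_i$ has an asymptote, then the $0$-instance of every scheme has a fixed point. In particular, $\Fix T_{(\Omega,\omega)}\ne\emptyset$ for all $(\Omega,\omega)$.
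\item If every $C_i$ is boundedly liftable, then, for each $\delta\ge0$, the $\delta$-instances of any finite collection of schemes have a common trap.
\item Let every $C_i$ be boundedly liftable and let $\delta\ge0$. There is a nonempty compact convex set $K$, depending only on the sets, the $\alpha_i$ and $\delta$, and also on $M$ and $\varepsilon$ under \textup{(R2)}, which is a trap for all possible operators $T_k$ of Algorithm \ref{gdsa}. It contains a fixed point of each of them, and every sequence generated by the algorithm satisfies
\[
d(x^{k+1},K)\le d(x^k,K),\qquad\|x^k\|\le\|x^0\|+2\max_{z\in K}\|z\|
\]
for all $k$. These inequalities remain true if each projection is taken onto a translate $C_i+e$, with $\|e\|\le\delta$ chosen anew every time.
\end{enumerate}
\end{thm}
\begin{proof}
We prove (i) and (ii) by induction on $\dim\HH$, the case of dimension zero being trivial.

(i) Let $W$ be the $0$-instance and $\WW:=\{W\}$. If the sets occurring in $W$ have no common nonzero recession direction, then every $\WW_u$ is empty. By Theorem \ref{local}, $W$ has a trap and hence a fixed point. Otherwise, apply Lemma \ref{reduce} with $Q$ a common recession ray. The sets $\pi(C_i)$ are closed and have no asymptotes, so $\widehat W$ has a fixed point $x$ by induction. Its finitely many contact points lie in the sets $\widehat C_i=\pi(C_i)$. Hence the trap $\{x\}$ lifts, and $W$ has a fixed point.

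(ii) Fix a unit vector $u$, and apply Lemma \ref{reduce} to $\WW_u$ with $Q$ the ray spanned by $u$. The sets $\widehat C_i=\pi(C_i)\subset u^\perp$ are boundedly liftable. By induction, the reduced family has a trap. Its contact points are bounded and $\pi$ lifts boundedly on every $C_i$, so this trap lifts. Thus $\WW_u$ has a trap, and Theorem \ref{local} completes the induction.

(iii) Under (R1), apply (ii) to the $m$ schemes $(P_i)_{\alpha_i}$. Every $T_k$, with or without shifts, is obtained from their $\delta$-instances and $Id$ by compositions and convex combinations. Under (R2), apply (ii) to the finitely many formulas $(V[t])_{1+\rho-\varepsilon}$, where $t$ has length at most $M$. These are schemes by Theorem \ref{standard}, because $V[t]$ is $\rho$-FNE for any choice of projections. Every $T_k$, with or without shifts, is a convex combination of their $\delta$-instances and $Id$.

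In both cases $T_k$ is nonexpansive and maps the resulting trap $K$ into itself. So $K$ contains a fixed point of $T_k$, and \eqref{dist} gives the first inequality. The second follows from $d(x^k,K)\le d(x^0,K)$.
\end{proof}

We next show that neither class can be enlarged.

\begin{thm}\label{converse}
Let $C\subset\HH$ be nonempty, closed and convex, and take all $\alpha_i$ and $\lambda_k$ equal to $1$. The following conditions are equivalent.
\begin{enumerate}
\item $C$ is boundedly liftable.
\item For every finite family consisting of $C$ and affine subspaces, every sequence generated by Algorithm \ref{gdsa} is bounded.
\item For every such family, there is a bounded set which meets $\Fix T_{(\Omega,\omega)}$ for all $(\Omega,\omega)$.
\end{enumerate}
Moreover, $C$ has no asymptotes if and only if $\Fix T_{(\Omega,\omega)}\ne\emptyset$ for every such family and all $(\Omega,\omega)$.
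\end{thm}
\begin{proof}
By Theorem \ref{main}(iii), condition (i) implies (ii) and (iii). Suppose that (i) fails. Then there are a subspace $L$ and a bounded sequence $\{y^j\}\subset P_{L^\perp}(C)$ such that
\[
d_j:=d\left(0,C\cap(y^j+L)\right)\to\infty .
\]
Let $a_1,\dots,a_N$ be the vertices of a simplex of full dimension in $L^\perp$, with barycenter $0$. If the simplex is large enough, then the barycentric coordinates $\omega^j_l$ of each $y^j$ are at least $(2N)^{-1}$. Since $P_{a_l+L}=a_l+P_L$, the string-averaging operator
\[
S_j:=\sum_{l=1}^N\omega_l^jP_{a_l+L}P_C=P_{y^j+L}P_C
\]
has the fixed point set $C\cap(y^j+L)$. So (iii) fails. By Theorem \ref{standard}(iii), the iterates of $S_j$ converge to a point of this set from any starting point. Apply $S_1$ until the norm exceeds $d_1-1$, then $S_2$ until it exceeds $d_2-1$, and so on. The resulting sequence is unbounded, so (ii) fails.

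One direction of the last assertion is Theorem \ref{main}(i). For the other, let $A$ be an asymptote of $C$. If $x=P_AP_C(x)$ and $w:=P_C(x)-x$, then $w\ne0$, and the variational inequalities give $\langle w,c-a\rangle\ge\|w\|^2$ for all $c\in C$ and $a\in A$. This is impossible for sets at distance zero. Hence $\Fix P_AP_C=\emptyset$.
\end{proof}

\begin{rem}
(a) The unbounded sequence in this proof uses one fixed set of strings of length two and weights bounded away from zero. Only the weights change.

(b) Theorem \ref{main}(iii) also holds in an arbitrary real Hilbert space for nonempty sets $C_i=A_i^{-1}(D_i)$, where $A_i$ is a bounded linear map into $\R^{n_i}$ and $D_i$ is boundedly liftable. Indeed, let $\HH_0$ be the sum of the ranges of the adjoints $A_i^*$. Then $\HH_0$ is finite-dimensional, $C_i=(C_i\cap\HH_0)+\HH_0^\perp$, and $C_i\cap\HH_0$ is boundedly liftable by Proposition \ref{class}. A trap in $\HH_0$ is a trap in the whole space. This covers polyhedra, the setting of \cite{BT1}. It does not cover the affine subspaces of infinite codimension allowed in \cite{BT2,RC}.
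\end{rem}

\begin{example}
The restrictions on the input operators are needed. If $\alpha_1=\alpha_2=2$, then the reflections in two distinct parallel lines compose to a nonzero translation. Nor can projections be replaced by arbitrary firmly nonexpansive operators with the same fixed point sets. Let $U$ be the proximal mapping of $f(x):=\|x\|-x_1$ on $\R^2$. Then $\Fix U=[0,\infty)\times\{0\}$ is polyhedral. Let $A:=\R\times\{1\}$. If $x=P_AU(x)$, then $x-U(x)$ is a subgradient of $f$ with first coordinate zero. All subgradients of $f$ lie in $B[(-1,0),1]$, so $x=U(x)$, which is impossible for $x\in A$. Thus $P_AU$ has no fixed point.
\end{example}

\section{The dependence on weights and orders for general sets}\label{sec5}

For general convex sets one might hope to infer the convergence of one method from that of others. The following theorems show that, for three or more sets, the possible patterns are essentially unrestricted. Throughout this section $\pi$ deletes the height, and Lemma \ref{reduce} is used with $Q$ the upward vertical ray. Let $\Delta$ be the set of vectors in $\R^m$ with positive entries summing to one.

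\begin{thm}\label{weights}
Let $m\ge3$ and $A\subset\Delta$. The following conditions are equivalent.
\begin{enumerate}
\item $A$ is an $F_\sigma$ set, that is, a countable union of closed sets.
\item There are nonempty, closed and convex sets $C_1,\dots,C_m\subset\R^{m+1}$ such that, for $\omega\in\Delta$, the operator $\sum_i\omega_iP_{C_i}$ has a fixed point (equivalently, its iterates converge) if and only if $\omega\in A$.
\end{enumerate}
\end{thm}
\begin{proof}
The equivalence in parentheses follows from Theorem \ref{standard}(iii) and continuity. For each integer $s$, the weights which admit a fixed point in $B[0,s]$ form a relatively closed subset of $\Delta$. So (ii) implies (i).

Assume (i). In $\R^m$, with coordinates $x_0,\dots,x_{m-1}$, put $D_i:=\{x\mid x_0=x_i=1\}$ for $1\le i<m$, and $D_m:=B[0,1]$. For $\omega\in\Delta$, the operator $\sum_i\omega_iP_{D_i}$ has a fixed point $x$ by Theorem \ref{main}(i). Put $\tau:=1-\omega_m$, and write $\omega_m(x-P_{D_m}(x))=\mu x$, where $\mu=0$ if $x\in D_m$. The fixed point equation gives
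\begin{equation}\label{coord}
x_0=\frac{\tau}{\tau+\mu},\qquad x_i=\frac{\omega_i}{\omega_i+\mu}\quad(1\le i<m).
\end{equation}
If $\mu=0$, then $x=(1,\dots,1)\notin D_m$. Hence $\|x\|>1$ and
\begin{equation}\label{mu}
\mu=\omega_m\left(1-\|x\|^{-1}\right)>0 .
\end{equation}
By \eqref{coord}, the right-hand side of \eqref{mu} is a decreasing function of $\mu$. So the fixed point $x=x(\omega)$ is unique. It lies in $[0,1]^m$, and the map $\omega\mapsto x(\omega)$ has a closed graph, so this map is continuous. Therefore the contact point $p(\omega):=x(\omega)/\|x(\omega)\|\in\partial D_m$ depends continuously on $\omega$.

We claim that $p$ is injective. The point $p(\omega)$ determines the numbers $c_i:=x_0/x_i-1$ for $1\le i<m$. With $\kappa:=1-x_0=\mu/(\tau+\mu)$, equation \eqref{coord} gives $c_i=\kappa(\tau/\omega_i-1)$, which is positive because $m\ge3$. Thus
\[
\frac{\omega_i}{\tau}=\frac{\kappa}{\kappa+c_i},\qquad\sum_{i=1}^{m-1}\frac{\kappa}{\kappa+c_i}=1 .
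\]
The sum is strictly increasing in $\kappa$, so $p(\omega)$ determines $\kappa$. It then determines $x_0$, the vector $x$, the ratios $\omega_i/\tau$ and $\mu/\tau$, and, by \eqref{mu}, also $\omega_m/\tau$. So it determines $\omega$.

Write $A$ as an increasing union of compact sets $A_s$, and let $G$ be given by Lemma \ref{tower} for the ball $D_m$ and the sets $E_s:=p(A_s)$. Put $C_i:=D_i\times\R$ for $i<m$, and $C_m:=G$. By Lemma \ref{reduce}, the operator $\sum_i\omega_iP_{C_i}$ has a fixed point exactly when $p(\omega)\in\pi(G)$. This means that $p(\omega)\in p(A)$, that is, $\omega\in A$.
\end{proof}

For example, there are three sets in $\R^4$ for which the simultaneous projection method with positive weights converges exactly when the weights are rational.

We turn to sequential methods. Here a \emph{control} is a sequence $\{i_k\}_{k=0}^\infty$ in $\{1,\dots,m\}$ in which every index occurs infinitely often and $i_{k+1}\ne i_k$ for all $k$. Two controls are \emph{equivalent} if they coincide after a finite initial segment is deleted from each.

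\begin{thm}\label{orders}
Let $m\ge3$, and let $\mathcal A$ be any set of periodic controls. There are nonempty, closed and convex sets $C_1,\dots,C_m\subset\R^3$ such that, for every control and every starting point, the sequence $x^{k+1}:=P_{C_{i_k}}(x^k)$ is bounded if and only if the control is equivalent to a member of $\mathcal A$. A periodic control admits a periodic orbit if and only if it is equivalent to a member of $\mathcal A$.
\end{thm}
\begin{proof}
\emph{Step 1: discs on which a point determines its past.} Put $\theta_i:=2^{-i}$, $a_i:=(\cos2\theta_i,\sin2\theta_i)$ and $D_i:=B[a_i,r]\subset\R^2$. For $i\ne j$, let $e_{ij}$ be the unit vector pointing from $a_i$ to $a_j$, and put $\Gamma_{ij}:=P_{D_i}(D_j)$. Let $\Gamma$ be the union of these sets. For small $r$ the discs are disjoint and $\Gamma_{ij}\subset\partial D_i$. As $r\to0$, the outer unit normals of $D_i$ along $\Gamma_{ij}$ tend uniformly to $e_{ij}$. No three centers are collinear, so the $\Gamma_{ij}$ are pairwise disjoint for small $r$. We claim that, for small $r$,
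\begin{equation}\label{inj}
P_{D_i}\text{ is injective on }\Gamma\setminus D_i\text{ for each }i .
\end{equation}

Suppose that two distinct points of $\Gamma\setminus D_i$ have the same projection onto $D_i$. They lie on the same circle $\partial D_j$, so they are $a_j+rv$ and $a_j+rv'$ with unit vectors $v\ne v'$. They also lie on one ray from $a_i$, with unit direction $w$. Since $v-v'$ is parallel to $w$, we get $\langle v+v',w\rangle=0$. If this happened for arbitrarily small $r$, then a passage to the limit would give
\[
\langle e_{jl},e_{ij}\rangle+\langle e_{jl'},e_{ij}\rangle=0
\]
for some $i,l,l'$ different from $j$. But $e_{jl}=\pm(-\sin(\theta_j+\theta_l),\cos(\theta_j+\theta_l))$, and so
\[
|\langle e_{jl},e_{ij}\rangle|=\cos(\theta_l-\theta_i)>0 .
\]
These numbers are distinct for distinct $l$, because $2^{-l}+2^{-l'}=2^{1-i}$ is impossible for $l\ne l'$. This contradiction proves \eqref{inj}. Fix such an $r$.

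\emph{Step 2: the sets.} The set $\mathcal A$ is at most countable, so we can enumerate it. By Brouwer's theorem, each of its members has a periodic orbit for the projections onto the discs. Choose one such orbit for each member. All their points lie in $\Gamma$. Let $E_s$ consist of the points of $\partial D_m$ on the first $s$ of these orbits (on all of them, if there are fewer than $s$). Let $C_m:=G$ be given by Lemma \ref{tower}, and put $C_i:=D_i\times\R$ for $i<m$.

By Lemma \ref{proj}(iv), each chosen orbit, placed at a sufficiently large height, is a periodic orbit for the sets $C_i$. Shifting it gives a periodic orbit for each equivalent periodic control. By nonexpansiveness, every control equivalent to a member of $\mathcal A$ produces only bounded sequences.

\emph{Step 3: bounded sequences have the required controls.} Let $\{x^k\}$ be bounded. By Lemma \ref{proj}(i) its heights are nondecreasing, so they converge to some $h$. Since $C_m$ is visited, $h\ge1$. Put $s:=\lfloor h\rfloor$.

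Take any sequence $k_j\to\infty$ with $i_{k_j}=m$. By a diagonal argument, pass to a subsequence along which, for each $l\ge0$, we have $x^{k_j+1-l}\to\xi^l$ and eventually $i_{k_j-l}=\iota_l$. Then $\xi^l=P_{C_{\iota_l}}(\xi^{l+1})$, $\iota_l\ne\iota_{l+1}$, and all $\xi^l$ have height $h$. Lemma \ref{proj}(iii) gives
\[
\pi\xi^l=P_{D_{\iota_l}}(\pi\xi^{l+1})\in\Gamma\quad\text{for all }l\ge0 .
\]
Since $\xi^0\in G$ and $\pi\xi^0\in\partial D_m$, we have $\pi\xi^0\in E_s$. In particular, $\mathcal A\ne\emptyset$. By \eqref{inj}, the points $\pi\xi^0,\pi\xi^1,\dots$ run backwards through one of the first $s$ chosen orbits. The discs are disjoint, so $\iota_0,\iota_1,\dots$ run backwards through its control.

Let $p$ be a common period of the first $s$ controls. Since $\{k_j\}$ was arbitrary, for every sufficiently large $k$ with $i_k=m$ the block $(i_{k-2p+1},\dots,i_k)$ occurs in one of these controls. Given a large $l$, let $k$ be the first time with $k\ge l$ and $i_k=m$. Then $i_{k-p}=m$, so $k-p<l\le k$, and hence $i_l=i_{l-p}$. Thus the control is eventually $p$-periodic, and its periodic part contains a full period of a member of $\mathcal A$. The two controls are equivalent. As periodic orbits are bounded, this also completes the proof of the last assertion.
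\end{proof}

Taking for $\mathcal A$ all periodic controls, we see that the existence of cycles for every periodic control does not guarantee boundedness for even one control which is not eventually periodic.

\section{An application to the Superiorization Methodology}\label{sec6}

Superiorization interlaces a feasibility-seeking method with summable steps which aim to reduce an objective function, see \cite{CZ15,BC25}. Let $\phi:\HH\to\R$ be convex. The following is Algorithm 5.1 of \cite{BC25} for the operators $T_k$ of Algorithm \ref{gdsa}.

\begin{alg}[The superiorized GDSA algorithm]\label{sup}
Let $y^0\in\HH$, and let $\beta_{k,1},\dots,\beta_{k,N_k}$ be positive numbers whose sums $\beta_k:=\sum_n\beta_{k,n}$ satisfy $\sum_k\beta_k<\infty$. Put $y^{k,0}:=y^k$. For $n=1,\dots,N_k$, put $y^{k,n}:=y^{k,n-1}$ if $0\in\partial\phi(y^{k,n-1})$, and otherwise
\[
y^{k,n}:=y^{k,n-1}-\beta_{k,n}\|g^{k,n}\|^{-1}g^{k,n},\qquad g^{k,n}\in\partial\phi(y^{k,n-1}).
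\]
Finally, put $y^{k+1}:=T_k(y^{k,N_k})$.
\end{alg}

The assumptions in the next result concern only the input sets and the parameters. Its second part adapts the theorems of alternatives in \cite[Theorem 4.1]{CZ15} and \cite[Theorem 5.4]{BC25}, with a trap in place of a common fixed point.

\begin{cor}
Let $\{y^k\}$ be generated by Algorithm \ref{sup} in the Euclidean space $\HH$.
\begin{enumerate}
\item If no $C_i$ has an asymptote and $\{(\Omega_k,\omega_k,\lambda_k)\}$ has period $p\ge1$, then $\{y^{kp}\}_{k=0}^\infty$ converges to a fixed point of $T_{p-1}\cdots T_0$.
\item If every $C_i$ is boundedly liftable, then $\{y^k\}$ is bounded and the operators $T_k$ have a common trap. For every such trap $K$, either $\liminf_k\phi(y^k)\le\max_K\phi$, or there are $c>0$ and $k_0$ such that
\[
d(y^{k+1},K)^2\le d(y^k,K)^2-c\beta_k\quad\text{for all }k\ge k_0 .
\]
\end{enumerate}
\end{cor}
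\begin{proof}
We have $\|y^{k,n}-y^k\|\le\beta_k$, and hence $\|y^{k+1}-T_k(y^k)\|\le\beta_k$.

(i) By Theorem \ref{main}(i), $W:=T_{p-1}\cdots T_0$ has a fixed point. Nonexpansiveness gives $\sum_k\|y^{(k+1)p}-W(y^{kp})\|\le\sum_k\beta_k$. Now apply Theorem \ref{standard}(iii).

(ii) A trap exists by Theorem \ref{main}(iii). For any trap $K$, inequality \eqref{dist} gives $d(y^{k+1},K)\le d(y^k,K)+\beta_k$. So all $y^{k,n}$ lie in a ball, on which the subgradients of $\phi$ have norms at most some $\ell>0$.

Suppose that the first alternative fails. Then there is a $\gamma>0$ such that $\phi(y^{k,n})\ge\max_K\phi+\gamma$ for all large $k$ and all $n$. In particular, none of these points minimizes $\phi$. Put $c:=\gamma/\ell$, and take $k$ so large that also $\beta_k\le c$. For $z:=P_K(y^k)$, the subgradient inequality gives $\langle g^{k,n},y^{k,n-1}-z\rangle\ge\gamma$. Therefore
\[
\|y^{k,n}-z\|^2\le\|y^{k,n-1}-z\|^2-2c\beta_{k,n}+\beta_{k,n}^2\le\|y^{k,n-1}-z\|^2-c\beta_{k,n}.
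\]
Summing over $n$ and applying \eqref{dist} to $T_k$ proves the second alternative.
\end{proof}

\section{Conclusion}\label{sec7}

For relaxed projections in a Euclidean space, we identified the largest class of closed convex sets, containing the affine subspaces, on which string-averaging always has fixed points, and the largest on which dynamic string-averaging is always bounded. These are the sets without asymptotes and the boundedly liftable sets. Both conditions can be checked one set at a time, and both hold for convex polynomial constraints. For general convex sets, the existence of fixed points can follow any prescribed pattern of periodic orders and any $F_\sigma$ pattern of weights. The proof of the localization principle uses the compactness of the unit ball, and a corresponding characterization in infinite dimensions remains open.

\end{document}
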